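\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\avin}{\operatorname{av}^{\mathrm{in}}}
\newcommand{\avout}{\operatorname{av}^{\mathrm{out}}}

\title{Exact Initialization Bounds for Sum-of-Minimum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

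\begin{document}

\begin{abstract}
Ding, Chen, Wang, and Yin extended \texttt{$k$-means++} to sum-of-minimum optimization and bounded its expected approximation ratio by $4(\kappa^2+\kappa)(2+\ln k)$, where $\kappa$ is the condition number of the sub-functions. We show that the worst-case ratio is exactly $(1+\kappa^2)(1+H_{k-2})$, where $H_s$ is the $s$-th harmonic number. The formula holds for all $k\ge3$ when $\kappa\ge20$, and for all sufficiently large $k$ when $\kappa>1$. For every $\kappa\ge 1$ it is correct up to an additive $\calO(\kappa^{3/2})$, uniformly in $k\ge2$. We also show that oversampling by a constant factor lowers the exponent of $\kappa$. If $\beta>1$ is not an integer and $k$ is large, the worst-case ratio with $\lceil\beta k\rceil$ parameters is $\Theta_\beta(\kappa^{1+1/\lfloor\beta\rfloor})$.
\end{abstract}

\maketitle

\section{Introduction}

We consider the sum-of-minimum problem of Ding, Chen, Wang, and Yin \cite{DCWY}:
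\begin{equation}\label{eq:som}
\operatorname*{minimize}_{\vx_1,\dots,\vx_k\in\bR^d}\quad
F(\vx_1,\dots,\vx_k):=\frac1N\sum_{i=1}^N\min\{f_i(\vx_1),\dots,f_i(\vx_k)\}.
\end{equation}
Each sub-function $f_i$ is served by the best of $k$ shared parameters. Squared distances to data points give \textbf{$k$-means clustering}, and regularized squared residuals give \textbf{mixed linear regression}.

The problem is non-convex, so local methods need a good starting point. The initialization in \cite{DCWY} repeatedly samples a sub-function in proportion to its optimality gap and adds its minimizer to the parameters. Suppose that the $f_i$ are $L$-smooth and $\mu$-strongly convex, and put $\kappa=L/\mu$. The main theorem of that paper \cite[Theorem 4.1]{DCWY} states that the output $\calM_k$ satisfies
\begin{equation}\label{eq:old}
\bE F(\calM_k)-f^*\le4(\kappa^2+\kappa)(2+\ln k)\,(F^*-f^*).
\end{equation}
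Here $F^*$ is the optimal value of \eqref{eq:som}, and $f^*$ is the average of the minima of the $f_i$. They also state a lower bound of $\frac12\kappa^2\ln k$ on the ratio. Reddy \cite{Reddy} recently found the exact ratio in the $k$-means case $\kappa=1$. We treat general $\kappa$ and prove the following.
\begin{itemize}
\item The best possible factor in \eqref{eq:old} is exactly $(1+\kappa^2)(1+H_{k-2})$ if $\kappa\ge20$ and $k\ge3$, and also if $\kappa>1$ and $k\ge k_0(\kappa)$.
\item For all $\kappa\ge1$ and $k\ge2$, the best factor is at least this value and exceeds it by at most $2\kappa^{3/2}+2\kappa-1$. The coefficient of $\ln k$ is therefore $1+\kappa^2$ at every condition number.
\item If the same algorithm runs for $\lceil\beta k\rceil$ rounds, the exponent of $\kappa$ takes the values $2,\frac32,\frac43,\dots$ as $\beta$ passes the integers $1,2,3,\dots$, and each value is tight. After $\calO(k\ln(2\kappa))$ rounds the ratio is $\calO(\kappa)$.
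\end{itemize}

Section~\ref{sec:prelim} reviews earlier work and fixes the assumptions. Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and $H_s=\sum_{j=1}^s1/j$, with $H_0=0$. All norms are Euclidean.

\section{Related Work and Preliminary}\label{sec:prelim}

\subsection{Related work}
Arthur and Vassilvitskii \cite{AV} introduced \texttt{$k$-means++} and proved the ratio $8(\ln k+2)$. Makarychev, Reddy, and Shan \cite{MRS} reduced the leading constant to $5$, and Kaplan and Naori \cite{KN} to $(3+\sqrt5)/2$. Reddy \cite{Reddy} showed that the worst-case ratio equals $2H_{k-1}+2$ for $k\ge19$ and is strictly larger for $2\le k\le18$. For other losses, Ackermann and Bl\"omer \cite{AB} analyzed the seeding under Bregman divergences that are comparable to a quadratic. To our knowledge, \eqref{eq:old} is the best earlier bound for this initialization in the general setting of \eqref{eq:som}.

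Our analysis of $k$ rounds builds on \cite{Reddy}, which in turn refines a charging argument of Dasgupta \cite{Das}. From Reddy's proof of the simpler bound $2H_{k-2}+5$ we take three ideas: a poor first sample is repaired by a later one, a cluster is split into inner and outer points, and an induction pays for the waiting time. The main new ingredients are two estimates. Lemma~\ref{lem:omega} handles losses that are asymmetric, in that the gap of $f_i$ at the minimizer of $f_j$ can be $\kappa$ times the reverse gap. Lemma~\ref{lem:balance}(b) removes the additive error and gives the exact value.

For $k$-means, sampling a constant multiple of $k$ centers gives a constant ratio \cite{ADK,Wei,MRS,KN}. When distances are known only up to a factor $c$, sampling $\calO(c^2k)$ centers gives a constant ratio for the true distances \cite{Bimetric}. In our setting $c^2$ corresponds to $\kappa$, which suggests $\calO(\kappa k)$ rounds for the ratio $\calO(\kappa)$. We need only $\calO(k\ln(2\kappa))$ rounds. One can also reach $\calO(\kappa)$ by minimizing all $N$ sub-functions and applying a constant-factor $k$-means algorithm to the minimizers. The algorithm studied here computes one minimizer per parameter.

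\subsection{Definitions and assumptions}

\begin{assumption}\label{asp:smooth}
Every $f_i$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{asp:growth}
Every $f_i$ has a minimizer $\vx_i^*$, with value $f_i^*$, such that $f_i(\vx)-f_i^*\ge\frac\mu2\|\vx-\vx_i^*\|^2$ for all $\vx$. Here $\mu>0$.
\end{assumption}

Assumption~\ref{asp:growth} is the only consequence of $\mu$-strong convexity that we need, and it allows non-convex $f_i$. Our lower bounds use strongly convex quadratics, so every theorem below also holds with strong convexity in its place.

For a finite set $\calM$ of any size, let $F(\calM)=\frac1N\sum_i\min_{\vx\in\calM}f_i(\vx)$. The value $F^*$ always refers to $k$ parameters.

\begin{definition}[Worst-case ratio]
Let $\calM_M$ be the output of Algorithm~\ref{alg:init} with $M\ge k$ rounds. Define
\[
R(k,M,\kappa)=\sup\frac{\bE F(\calM_M)-f^*}{F^*-f^*},\qquad R(k,\kappa)=R(k,k,\kappa).
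\]
The supremum is over all $d$, $N$, and sub-functions satisfying Assumptions~\ref{asp:smooth}--\ref{asp:growth} with $L/\mu=\kappa$ and $F^*>f^*$.
\end{definition}

If $F^*=f^*$, there are at most $k$ distinct minimizers and the algorithm finds all of them. Excluding this case therefore loses nothing.

\section{Algorithms}\label{sec:alg}

Algorithm~\ref{alg:init} is the initialization of \cite{DCWY}, with the number of rounds $M$ left free. Their algorithm is the case $M=k$. Our upper bounds remain valid after any further steps that do not increase $F$, such as Lloyd iterations.

\begin{algorithm}[htb]
\caption{Initialization with $M$ rounds}\label{alg:init}
\begin{algorithmic}[1]
\State Draw $i$ uniformly from $[N]$ and set $\calM_1=\{\vx_i^*\}$.
\For{$t=2,\dots,M$}
\State Give each $i\in[N]$ the score $\min_{\vx\in\calM_{t-1}}f_i(\vx)-f_i^*$.
\State If all scores vanish, return $\calM_M=\calM_{t-1}$.
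\State Draw $i$ in proportion to its score and set $\calM_t=\calM_{t-1}\cup\{\vx_i^*\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Error bound with $k$ parameters}

\begin{theorem}\label{thm:upper}
For all $\kappa\ge1$ and $k\ge2$,
\begin{equation}\label{eq:general}
R(k,\kappa)\le(1+\kappa^2)(1+H_{k-2})+2\kappa^{3/2}+2\kappa-1.
\end{equation}
For every $\kappa>1$ there is an integer $k_0(\kappa)$ such that
\begin{equation}\label{eq:exact}
R(k,\kappa)\le(1+\kappa^2)(1+H_{k-2})\qquad\text{for all }k\ge k_0(\kappa).
\end{equation}
If $\kappa\ge20$, one can take $k_0(\kappa)=3$.
\end{theorem}

The bound \eqref{eq:general} is smaller than the factor in \eqref{eq:old} for all $k\ge2$ and $\kappa\ge1$. The next theorem shows that \eqref{eq:exact} is an equality.

\begin{theorem}\label{thm:lower}
For all $\kappa\ge1$ and $k\ge2$, we have $R(k,\kappa)\ge(1+\kappa^2)(1+H_{k-2})$.
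\end{theorem}

Both theorems are proved in Appendix~\ref{sec:kproof}. Some threshold on $k$ is necessary in \eqref{eq:exact}. Indeed, $R(k,\kappa)\ge R(k,1)\ge2H_{k-1}+2$ by \cite{Reddy}, so for fixed $k$ the formula fails when $\kappa$ is close to $1$.

\subsection{Error bound with additional parameters}
The factor $\kappa^2$ is the cost of the first sample from a cluster. While the cluster remains expensive, each further sample tends to lie much closer to its optimal parameter. This gives a smaller power of $\kappa$.

\begin{theorem}\label{thm:over}
For all $\kappa\ge1$ and all positive integers $k,m,M$ with $M\ge mk$,
\[
R(k,M,\kappa)\le\frac{M}{M-mk+1}\Big(1+(2+\sqrt\kappa)^{2+2/m}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:overlower}
Let $m\ge1$ be an integer and let $0<\delta\le1$. There is $c_{m,\delta}>0$ such that
\[
R(k,M,\kappa)\ge c_{m,\delta}\,\kappa^{1+1/m}
\]
whenever $\kappa\ge1$, $k\ge4(m+1)/\delta$, and $k\le M\le(m+1-\delta)k$.
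\end{theorem}

The proofs are in Appendix~\ref{sec:overproof}. Taking $m=\lfloor\beta\rfloor$ and $\delta=(m+1-\beta)/2$ gives the following.

\begin{corollary}
Let $\beta>1$ be a non-integer. For all $\kappa\ge1$ and all $k$ that are large enough in terms of $\beta$,
\[
R(k,\lceil\beta k\rceil,\kappa)=\Theta_\beta\big(\kappa^{1+1/\lfloor\beta\rfloor}\big).
\]
\end{corollary}

With $m=\lceil\ln(9\kappa)\rceil$ and $M=2mk$, Theorem~\ref{thm:over} gives a ratio of at most $2+18e\kappa$. No number of rounds independent of $N$ improves this order. To see this, take $f_i(\vx)=(x_i-1)^2+\kappa\sum_{j\ne i}x_j^2$ on $\bR^N$. Then $f^*=0$ and $F^*\le1$, while any $M$ distinct minimizers give $F=(1-M/N)(1+\kappa)$.

\section{Conclusion}\label{sec:conclusion}
We have determined the worst-case ratio of the sum-of-minimum initialization for every $\kappa>1$ and all large $k$, and for every $k\ge3$ once $\kappa\ge20$. We have also determined how constant oversampling changes the exponent of $\kappa$. We do not obtain the exact value for $k=2$, or for small $k$ when $1<\kappa<20$. The threshold $20$ has not been optimized. The order of the ratio at integer oversampling factors $\beta\ge2$ is also left open.

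\appendix

\section{Estimates for one cluster}\label{sec:cluster}

Throughout the appendices, put
\[
g_i=\tfrac2\mu(f_i-f_i^*),\qquad c=1+\kappa^2,\qquad \alpha=(\kappa+\sqrt\kappa)^2+\kappa .
\]
The additive term in \eqref{eq:general} is $\alpha-c$. The assumptions give
\begin{equation}\label{eq:g}
g_i(\vx)\ge\|\vx-\vx_i^*\|^2,\qquad
g_i(\vy)\le g_i(\vx)+\langle\nabla g_i(\vx),\vy-\vx\rangle+\kappa\|\vy-\vx\|^2 .
\end{equation}

\begin{lemma}\label{lem:lip}
Let $\psi_i=g_i-\|\cdot-\vx_i^*\|^2\ge0$. Then $\sqrt{g_i}$ is $\sqrt\kappa$-Lipschitz and $\sqrt{\psi_i}$ is $\sqrt{\kappa-1}$-Lipschitz.
\end{lemma}

\begin{proof}
Minimizing the upper bound in \eqref{eq:g} over $\vy$ and using $g_i\ge0$ gives $\|\nabla g_i\|^2\le4\kappa g_i$. Hence $g_i(\vy)\le(\sqrt{g_i(\vx)}+\sqrt\kappa\|\vy-\vx\|)^2$. The function $\psi_i$ satisfies the same upper bound with $\kappa-1$ in place of $\kappa$, so the same argument applies.
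\end{proof}

The \emph{cost} of an index set $P$ at $\calM$ is $\sum_{i\in P}\min_{\vx\in\calM}g_i(\vx)$. Let $\phi_P=\min_\vz\sum_{i\in P}g_i(\vz)$. Since $F^*>f^*$, we have $N>k$. We can therefore fix an optimal partition of $[N]$ into exactly $k$ nonempty \emph{clusters}, splitting parts if necessary. It satisfies
\[
\sum_P\phi_P=\frac{2N}{\mu}(F^*-f^*).
\]
A draw \emph{hits} the cluster that contains the drawn index. A cluster with $\phi_P=0$ has cost zero after its first hit and is never hit again, so it contributes nothing to the sums that we bound below.

Fix a cluster $P$ with $\phi_P>0$. Replace every $g_i$ by $\sigma^{-2}g_i(\sigma\,\cdot)$, where $\sigma^2=\phi_P/|P|$. This preserves \eqref{eq:g} and the law of the drawn indices. Also divide all costs by $|P|$. \emph{Costs are now measured in units of $\phi_P$.}

Write $\av$ for the average over $P$, and let $\vz$ minimize $\av_i g_i$. For $i,j\in P$ and a nonempty current set $\calM$, define
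\begin{gather*}
a_i=g_i(\vz),\qquad r_i=\|\vx_i^*-\vz\|,\qquad \delta_{ij}=\|\vx_i^*-\vx_j^*\|,\qquad h_i=\av_j g_j(\vx_i^*),\\
q_i=\min_{\vx\in\calM}g_i(\vx),\qquad v=\av_i q_i,\qquad v_i=\av_j\min\{q_j,g_j(\vx_i^*)\},\qquad D=\operatorname{dist}(\vz,\calM).
\end{gather*}
Thus $v$ is the current cost of $P$, and $v_i$ is its cost after drawing $i$. By \eqref{eq:g} and $\av_i\nabla g_i(\vz)=0$,
\begin{equation}\label{eq:basic}
\av_i a_i=1,\qquad r_i^2\le a_i,\qquad h_i\le1+\kappa r_i^2,\qquad v\le1+\kappa D^2,\qquad v_i\le\min\{v,h_i\}.
\end{equation}
Some point of $\calM$ lies within $\sqrt{q_j}$ of $\vx_j^*$. Lemma~\ref{lem:lip} therefore gives
\begin{equation}\label{eq:tri}
\sqrt{q_i}\le\sqrt{g_i(\vx_j^*)}+\sqrt{\kappa q_j}.
\end{equation}
The next lemma adapts the symmetrization in \cite{MRS}.

\begin{lemma}\label{lem:first}
We have $\av_i q_iv_i\le\alpha v$. That is, given that the next draw hits $P$, the expected new cost of $P$ is at most $\alpha$.
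\end{lemma}

\begin{proof}
Both $g_i(\vx_j^*)$ and $g_j(\vx_i^*)$ are at most $\kappa\delta_{ij}^2$. Suppose $q_j\le q_i$. By \eqref{eq:tri},
\[
\sqrt{q_i\min\{q_j,\kappa\delta_{ij}^2\}}\le(\sqrt\kappa+\kappa)\,\delta_{ij}\sqrt{q_j}.
\]
It follows that, for every pair $i,j$,
\[
q_i\min\{q_j,g_j(\vx_i^*)\}+q_j\min\{q_i,g_i(\vx_j^*)\}\le\alpha\min\{q_i,q_j\}\,\delta_{ij}^2 .
\]
Expand $\delta_{ij}^2=r_i^2+r_j^2-2\langle\vx_i^*-\vz,\vx_j^*-\vz\rangle$. The matrix $(\min\{q_i,q_j\})_{i,j}$ is positive semidefinite, so the last term has a nonpositive total contribution. Hence
\[
2\av_i q_iv_i\le\alpha\av_i\av_j\,(q_jr_i^2+q_ir_j^2)\le2\alpha v.\qedhere
\]
\end{proof}

Call $j\in P$ \emph{inner} if $r_j^2\le\kappa$, and \emph{outer} otherwise. Inner indices exist by \eqref{eq:basic}. We write $\avin$ and $\avout$ for the sums over inner and outer indices, each divided by $|P|$. Define
\[
b_j=\kappa(\kappa-r_j^2)_+,\qquad B=\av_j b_j,\qquad Q=\av_j b_jq_j .
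\]
For inner $j$ we have $h_j\le c-b_j$, and for all real $t$,
\begin{equation}\label{eq:square}
(t-r_j)^2\ge(t^2-\kappa)\,b_j/\kappa^2,
\end{equation}
because the difference is $(tr_j-\kappa)^2/\kappa$. For outer $i$, put $X_i=(h_i-c)_+$ and $\bar X_i=\kappa(a_i-1)>0$. Then
\begin{equation}\label{eq:budget}
X_i\le\kappa(r_i^2-\kappa)\le\bar X_i,\qquad B\ge\kappa(\kappa-1),\qquad B\ge\kappa\avout_i\bar X_i .
\end{equation}
The second inequality uses $\av_j r_j^2\le1$. The third follows from $b_j\ge\kappa^2(1-a_j)$ and $\avin_j(1-a_j)=\avout_i(a_i-1)$.

If there is no outer index, set $\omega=0$; Lemmas~\ref{lem:omega} and~\ref{lem:balance} are then trivial. Otherwise $B>0$, and for outer $i$ we define
\[
\rho_i=\avin_j g_j(\vx_i^*)>0,\qquad
\gamma_i=\frac{\av_j b_j\,g_i(\vx_j^*)}{B},\qquad
\omega=\avout_i\frac{X_i\gamma_i}{\rho_i},\qquad
W=\frac{\kappa Q}{B}.
\]
Apply Minkowski's inequality to \eqref{eq:tri}, with weights proportional to $b_j$. Together with \eqref{eq:budget}, this gives
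\begin{equation}\label{eq:W}
\sqrt{q_i}\le\sqrt W+\sqrt{\gamma_i},\qquad W\avout_i\bar X_i\le Q.
\end{equation}
Since $b_j$ is nonincreasing in $r_j$, Chebyshev's sum inequality gives $\av_j b_jr_j^2\le B$. Lemma~\ref{lem:lip} and Minkowski's inequality then give
\begin{equation}\label{eq:gamma}
\sqrt{\gamma_i}\le\sqrt{a_i}+\sqrt\kappa\le2\sqrt{a_i}.
\end{equation}

Here $X_i$ is the excess cost caused by drawing $i$, the number $\gamma_i$ controls the sampling bias toward $i$, and $\rho_i$ is the weight of the draws that repair the excess. The next lemma bounds their combined effect.

\begin{lemma}\label{lem:omega}
For every $\kappa\ge1$,
\[
2\omega\le c-\frac{(\kappa-1)^3}{3\kappa-1}.
\]
If $\kappa\ge3$, then also $\omega\le8\kappa/(\kappa-1)$.
\end{lemma}

\begin{proof}
Put $\nu=\kappa-1$ and $\zeta=2\nu/(\kappa+1)\le\nu$. Fix an outer $i$ and an inner $j$. Set $t=r_j^2/\kappa\in[0,1]$ and $y=(r_i^2-\kappa)(1-t)$. By \eqref{eq:square}, $y\le(r_i-r_j)^2\le\delta_{ij}^2$. We claim that
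\begin{equation}\label{eq:pair}
(1+\zeta)\,y\,g_i(\vx_j^*)\le\bar X_i\,\delta_{ij}^2 .
\end{equation}
If $\kappa=1$, then $g_i(\vx_j^*)=\delta_{ij}^2$ and the claim is clear. Otherwise define $\xi,\theta\ge0$ by
\[
\nu\xi^2=\psi_i(\vz),\qquad \nu\theta^2=y\,\psi_i(\vx_j^*)/\delta_{ij}^2 .
\]
Lemma~\ref{lem:lip} gives $\psi_i(\vx_j^*)\le\nu\delta_{ij}^2$ and $\psi_i(\vx_j^*)\le\nu(\xi+r_j)^2$. Hence
\[
\theta^2\le y,\qquad \theta^2\le(\xi+r_j)^2\le(1+\xi^2)(1+\kappa t).
\]
Moreover,
\[
(1+\kappa t)(\zeta-t)\le\zeta+\frac{\kappa\zeta^2}{4}\le\zeta+\frac{\nu^2}{\kappa+1}=\nu .
\]
Combining these inequalities,
\[
a_i-1=(r_i^2-\kappa)+\nu(1+\xi^2)\ge(1+t)y+(\zeta-t)\theta^2\ge y+\zeta\theta^2 .
\]
Now $y\,g_i(\vx_j^*)/\delta_{ij}^2=y+\nu\theta^2$, and
\[
\kappa(y+\zeta\theta^2)-(1+\zeta)(y+\nu\theta^2)=(\nu-\zeta)(y-\theta^2)\ge0 .
\]
This proves \eqref{eq:pair}.

We have $X_ib_j\le\kappa^3y$ and $\delta_{ij}^2\le g_j(\vx_i^*)$. Summing \eqref{eq:pair} over inner $j$ therefore gives $(1+\zeta)BX_i\gamma_i\le\kappa^3\bar X_i\rho_i$. By \eqref{eq:budget},
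\[
2\omega\le\frac{2\kappa^2}{1+\zeta}=\frac{2\kappa^2(\kappa+1)}{3\kappa-1}=c-\frac{(\kappa-1)^3}{3\kappa-1}.
\]

Now let $\kappa\ge3$. At most a fraction $1/\kappa$ of $P$ is outer. By Lemma~\ref{lem:lip} and Minkowski's inequality,
\[
h_i-\rho_i\le\avout_j(\sqrt{a_j}+\sqrt\kappa\,r_i)^2\le(1+r_i)^2\le1+\kappa+\Big(1+\frac1\kappa\Big)r_i^2 .
\]
Since $\kappa^2\ge2\kappa+1$, this gives $X_i\le\rho_i+(1+1/\kappa)(r_i^2-\kappa)$. On the other hand, \eqref{eq:square} and \eqref{eq:budget} give $\rho_i\ge(1-1/\kappa)(r_i^2-\kappa)$. Hence $X_i/\rho_i\le2\kappa/(\kappa-1)$. Finally, $\avout_i\gamma_i\le4$ by \eqref{eq:gamma}.
\end{proof}

For outer $i$ and $H,p\ge0$, let
\[
\tau_i(H,p)=\Big(\frac1H+\frac{\rho_i}{2p}\Big)^{-1},
\]
with value $0$ if $Hp=0$. This function is concave and nondecreasing in each variable. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
(x+y)^2\,\tau_i(H,p)\le Hx^2+2py^2/\rho_i .
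\end{equation}
Let $\tilde X_i=\min\{X_i,(v-c)_+\}$, so that $v_i\le c+\tilde X_i$. For $\kappa>1$, put
\[
\eta=\frac{\sqrt\kappa}{\kappa-1},\qquad \Gamma=\eta+\sqrt{1+\eta^2}.
\]

\begin{lemma}\label{lem:balance}
Let $H>0$, $p\ge0$, and $\tau_i=\tau_i(H,p)$.
\begin{enumerate}
\item[(a)] We have $\avout_i q_iX_i\tau_i\le HQ+2\omega p$.
\item[(b)] If $\kappa>1$ and $H\ge\Gamma^2-1$, then
\[
\avout_i q_i(\tilde X_i+X_i\tau_i)\le(1+H)Q+2\omega\Big(1+\frac{1+\Gamma}{H}\Big)^2p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:W} and \eqref{eq:cs}, $q_i\tau_i\le HW+2p\gamma_i/\rho_i$. Multiply by $X_i$, sum over outer $i$, and use $X_i\le\bar X_i$ and \eqref{eq:W}. This gives (a).

For (b), we first show that
\begin{equation}\label{eq:trunc}
q_i\tilde X_i\le\Gamma^2\,W\bar X_i .
\end{equation}
We may assume $v>c$, so that $D^2>\kappa$. For inner $j$, \eqref{eq:square} gives $q_j\ge(D-r_j)^2\ge(D^2-\kappa)b_j/\kappa^2$. Thus $Q\ge(D^2-\kappa)B^2/\kappa^2$, and \eqref{eq:budget} gives $W\ge(\kappa-1)(D^2-\kappa)$. By \eqref{eq:basic}, $\tilde X_i\le v-c\le\kappa W/(\kappa-1)$. We also have $\tilde X_i\le\kappa(a_i-\kappa)$. Hence \eqref{eq:W} and \eqref{eq:gamma} give
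\[
\sqrt{q_i\tilde X_i}\le\sqrt{\kappa W}\Big(\sqrt{a_i-\kappa}+\eta\sqrt{\kappa-1}+\sqrt{\frac{a_i}{\kappa-1}}\Big).
\]
The first two terms in the bracket sum to at most $\sqrt{(1+\eta^2)(a_i-1)}$. The third is at most $\eta\sqrt{a_i-1}$, because $a_i\ge\kappa$. This proves \eqref{eq:trunc}.

Fix an outer $i$ and put
\[
E=\min\{(\sqrt W+\sqrt{\gamma_i})^2,\ \Gamma^2W\}-W .
\]
Then $0\le E\le HW$, and $q_i\tilde X_i\le(W+E)\bar X_i$ by \eqref{eq:W} and \eqref{eq:trunc}. Factoring a difference of squares gives $E\le(1+\Gamma)\sqrt{W\gamma_i}$. Hence $\sqrt W-\sqrt{W-E/H}\le(1+\Gamma)\sqrt{\gamma_i}/H$, and so
\[
\sqrt{q_i}\le\sqrt{W-E/H}+\Big(1+\frac{1+\Gamma}{H}\Big)\sqrt{\gamma_i}.
\]
By \eqref{eq:cs},
\[
q_iX_i\tau_i\le(HW-E)\bar X_i+2p\Big(1+\frac{1+\Gamma}{H}\Big)^2\frac{X_i\gamma_i}{\rho_i}.
\]
When we add the bound on $q_i\tilde X_i$, the terms with $E$ cancel. Summing over outer $i$ and using \eqref{eq:W} proves (b).
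\end{proof}

\section{Initialization error bounds}\label{sec:kproof}

We keep the cluster $P$ and the units of Appendix~\ref{sec:cluster}. A \emph{state} is a nonempty sequence of drawn indices. A cluster is \emph{uncovered} if it has not been hit. In a given state, let $T$ be the total cost, let $u$ be the number of uncovered clusters other than $P$, and let $p$ be their average cost. Let $\bar p$ be the average cost of all uncovered clusters. Empty averages are $0$. Note that
\begin{equation}\label{eq:T}
T\ge v+up .
\end{equation}
The claims below are trivial in states with $T=0$, so we assume $T>0$.

\begin{lemma}[cf.\ \cite{Das}]\label{lem:price}
A draw that hits none of the $u$ clusters defining $p$ does not increase $p$. Given that the draw hits one of them, the expected new value of $p$ is at most $p$. The corresponding statements hold for $\bar p$.
\end{lemma}

\begin{proof}
Costs never increase, which gives the first claim. For the second, let the costs be $w_1,\dots,w_u$. The cluster that is hit has expected cost $\sum_l w_l^2/\sum_l w_l\ge p$. The others therefore have expected total cost at most $(u-1)p$. The proof for $\bar p$ is the same.
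\end{proof}

We \emph{charge} each hit of $P$ the value of $p$ just before that hit. Starting from a given state, make $s$ more draws, and define:
\begin{itemize}
\item $C_s$, the expected total charge of the hits of $P$ among these draws;
\item $C'_s$, the same quantity with the first of these hits not charged;
\item $K_s$, the sum of $C'_s$ and the expected cost of $P$ just after that first hit, where the cost counts as $0$ if there is no hit.
\end{itemize}
If $u\ge s$, then
\begin{equation}\label{eq:easy}
C_s\le vH_s,\qquad C_s\le p+C'_s .
\end{equation}
For the first inequality, consider a moment when $t$ draws remain. At least $t$ other clusters are uncovered, so by \eqref{eq:T} the next draw has expected charge at most $v/t$. The second inequality says that the first charge has expectation at most $p$. This follows by induction on $s$. Either the next draw hits $P$ and is charged $p$, or it misses $P$, in which case the new value of $p$ has conditional mean at most $p$ by Lemma~\ref{lem:price}.

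\begin{lemma}\label{lem:repair}
The following hold in every state with $u\ge s\ge0$.
\begin{enumerate}
\item[(a)] If $i$ is outer and $\vx_i^*\in\calM$, then $C_s\le cH_s+X_i\tau_i(H_s,p)$.
\item[(b)] $C'_{s+1}\le cH_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are trivial for $s=0$. Let $s\ge1$ and assume both for $s-1$.

(a) Write $Y_l=X_i\tau_i(H_l,p)$ and $\Delta=Y_s-Y_{s-1}\ge0$. If $Y_s\ge p$, then \eqref{eq:easy} and the induction hypothesis give $C_s\le p+cH_{s-1}\le cH_s+Y_s$.

Suppose that $Y_s<p$. Let $\rho'=\avin_j q_j$ be the current cost of the inner indices. Since $\vx_i^*\in\calM$, we have $\rho'\le\rho_i$ and $v\le\rho'+h_i-\rho_i\le c+X_i-(\rho_i-\rho')$. Therefore
\begin{equation}\label{eq:r1}
vp-\rho'Y_s\le(c+X_i)p-\rho_iY_s-(\rho_i-\rho')(p-Y_s)\le cp+X_ip-\rho_iY_s .
\end{equation}
Next,
\[
\partial_H\tau_i=\Big(\frac{\tau_i}{H}\Big)^2=\Big(1-\frac{\rho_i\tau_i}{2p}\Big)^2\ge1-\frac{\rho_i\tau_i}{p}.
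\]
By concavity in $H$, we have $s\Delta\ge X_i\,\partial_H\tau_i(H_s,p)$. Hence
\begin{equation}\label{eq:r2}
sp\Delta\ge X_ip-\rho_iY_s .
\end{equation}
From \eqref{eq:r1}, \eqref{eq:r2}, and $T\ge sp+\rho'$, we obtain
\begin{equation}\label{eq:r3}
vp-\rho'Y_{s-1}\le cp+(sp+\rho')\Delta\le T\Big(\frac cs+\Delta\Big).
\end{equation}

The next draw is an inner index of $P$ with probability $\rho'/T$. In that case $P$ then costs at most $c$, and \eqref{eq:easy} bounds the expected later charges by $cH_{s-1}$. On the complementary event, the new value of $p$ has conditional mean at most $p$ by Lemma~\ref{lem:price}. The induction hypothesis and Jensen's inequality then bound the expected later charges by $cH_{s-1}+Y_{s-1}$. Thus, by \eqref{eq:r3},
\[
C_s\le\frac{vp}{T}+cH_{s-1}+\Big(1-\frac{\rho'}{T}\Big)Y_{s-1}\le cH_s+Y_s .
\]

(b) Condition on the next draw. After an inner index $j$, the expected later charges are at most $(c-b_j)H_s$ by \eqref{eq:easy}. After an outer index $i$, they are at most $cH_s+X_i\tau_i(H_s,p)$ by (a), since $u$ is unchanged and $p$ has not increased. After a draw outside $P$, the induction hypothesis gives the bound $cH_{s-1}$. Hence
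\begin{align*}
T(C'_{s+1}-cH_s)&\le-H_sQ+\avout_i q_iX_i\tau_i(H_s,p)-(T-v)\frac cs\\
&\le2\omega p-cp\le0,
\end{align*}
by Lemma~\ref{lem:balance}(a), inequality \eqref{eq:T}, and Lemma~\ref{lem:omega}.
\end{proof}

Let $\varepsilon_s$ be the least nonnegative number such that $K_{s+1}\le c(1+H_s)+\varepsilon_s$ in every state with $u\ge s$.

\begin{lemma}\label{lem:eps}
We have $\varepsilon_s\le\alpha-c$ for all $s\ge0$. If $\kappa>1$, then $\varepsilon_s=0$ for all $s\ge s_0$, where $s_0$ depends only on $\kappa$. If $\kappa\ge20$, one can take $s_0=1$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:first} and~\ref{lem:repair}(b) give $K_{s+1}\le cH_s+\alpha$, which is the first claim.

Let $\kappa>1$, $s\ge1$, and $H_s\ge\Gamma^2-1$. Put $\omega_s=2\omega(1+(1+\Gamma)/H_s)^2$. In a state with $u\ge s$, condition on the next draw as in the last proof. The conditional value of $K_{s+1}$ is at most
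\[
\begin{cases}
(c-b_j)(1+H_s)&\text{after an inner index }j,\\
c(1+H_s)+\tilde X_i+X_i\tau_i(H_s,p)&\text{after an outer index }i,\\
c(1+H_{s-1})+\varepsilon_{s-1}&\text{after a draw outside }P.
\end{cases}
\]
By Lemma~\ref{lem:balance}(b) and $p\le(T-v)/s$,
\[
T\big(K_{s+1}-c(1+H_s)\big)\le\omega_sp+(T-v)\Big(\varepsilon_{s-1}-\frac cs\Big)
\le(T-v)\Big(\varepsilon_{s-1}-\frac{c-\omega_s}{s}\Big).
\]
Consequently,
\begin{equation}\label{eq:rec}
\varepsilon_s\le\Big(\varepsilon_{s-1}-\frac{c-\omega_s}{s}\Big)_+ .
\end{equation}
By Lemma~\ref{lem:omega}, there is a threshold depending only on $\kappa$ beyond which \eqref{eq:rec} applies and $c-\omega_s\ge(\kappa-1)^3/(6\kappa-2)$. At this threshold $\varepsilon_s\le\alpha-c$. Since the harmonic series diverges, the second claim follows.

Let $\kappa\ge20$. Then $\eta\le\sqrt{20}/19$ and $\Gamma\le1.263$. In particular $\Gamma^2-1<1$, so \eqref{eq:rec} holds for all $s\ge1$. The second bound of Lemma~\ref{lem:omega} gives
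\[
\omega_s\le\tfrac{320}{19}\,(3.263)^2<180 .
\]
The inequality $\alpha-c\le c-180$ is equivalent to $2\kappa^{-1/2}+2\kappa^{-1}+178\kappa^{-2}\le1$. The left side is decreasing and is below $0.993$ at $\kappa=20$. Thus \eqref{eq:rec} gives $\varepsilon_1=0$, and then $\varepsilon_s=0$ for all $s\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a draw a \emph{repeat} if it hits a cluster that was hit before. After $k$ draws, the number of uncovered clusters equals the number of repeats. The total cost of the uncovered clusters is therefore the number of repeats times the final value of $\bar p$.

Condition on the history through a repeat. By Lemma~\ref{lem:price}, the final value of $\bar p$ has conditional mean at most its value just before that repeat. This value is the charge of the repeat, because the cluster being hit is already covered. Hence, in the original units, the expected final cost is at most $\sum_P\bE Z_P$. Here $Z_P$ is the cost of $P$ just after its first hit plus the charges of its later hits, and $Z_P=0$ if $P$ is never hit.

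Given that the first draw lies in $P$, it is uniform on $P$. By \eqref{eq:basic} and \eqref{eq:easy}, the conditional mean of $Z_P/\phi_P$ is then at most
\begin{equation}\label{eq:caseone}
(1+H_{k-1})\av_i h_i\le(1+\kappa)(1+H_{k-1}).
\end{equation}
If the first draw lies outside $P$, then $u=k-2$ and $k-1$ draws remain. The conditional mean is then at most
\begin{equation}\label{eq:casetwo}
c(1+H_{k-2})+\varepsilon_{k-2}.
\end{equation}

The quantity \eqref{eq:caseone} is at most $cH_{k-2}+2(1+\kappa)\le cH_{k-2}+\alpha$. By Lemma~\ref{lem:eps}, \eqref{eq:casetwo} is also at most $cH_{k-2}+\alpha$. Summing over $P$ proves \eqref{eq:general}.

Finally, \eqref{eq:caseone} is at most $c(1+H_{k-2})$ whenever $k/(k-1)\le c/(1+\kappa)$. This condition holds for all large $k$ if $\kappa>1$, and for all $k\ge3$ if $\kappa\ge20$. Lemma~\ref{lem:eps} now gives \eqref{eq:exact} with the stated thresholds.
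\end{proof}

The lower bound combines the pair of quadratics with exchanged curvatures from \cite{DCWY}, which produces the factor $1+\kappa^2$, with the isolated points used in \cite{KN,Reddy}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work in $\bR^k$ with $\mu=2$ and $L=2\kappa$. Take the following sub-functions:
\begin{itemize}
\item $N_0$ copies of $\|\vx\|^2$;
\item $n$ copies of $(x_1-S)^2+\kappa x_2^2+\sum_{j\ge3}x_j^2$;
\item one copy of $\kappa(x_1-S)^2+(x_2-1)^2+\sum_{j\ge3}x_j^2$;
\item one copy of $\|\vx-\ell\ve_j\|^2$ for each $j=3,\dots,k$.
\end{itemize}
There are $k+1$ distinct minimizers, so the optimal cost is positive. It is at most $1$, as the parameters $\mathbf0,S\ve_1,\ell\ve_3,\dots,\ell\ve_k$ show. We let $N_0$, $S$, $\ell$, and $n$ tend to infinity, in this order.

As $N_0\to\infty$, the first parameter is $\mathbf0$ with probability tending to $1$. Given this, the rest of the run does not depend on $N_0$. As $S\to\infty$, the second parameter is $S\ve_1$ with limiting probability $n/(n+\kappa)$, and $S\ve_1+\ve_2$ with limiting probability $\kappa/(n+\kappa)$. The functions minimized at the other of these two points then have total cost $h=1$ and $h=n\kappa$, respectively. The limiting mean of $h$ is $n(1+\kappa^2)/(n+\kappa)$.

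There remain $k-2$ draws and $k-1$ unused minimizers, carrying the costs $h,\ell^2,\dots,\ell^2$. For large $S$, drawing one of them does not change the costs of the others. The final cost is therefore $h$ with probability
\[
\pi=\prod_{j=1}^{k-2}\frac{j\ell^2}{j\ell^2+h},
\]
and $\ell^2$ otherwise. As $\ell\to\infty$, we have $\pi h+(1-\pi)\ell^2\to h(1+H_{k-2})$. Average over $h$ and let $n\to\infty$.
\end{proof}

\section{Error bounds with additional parameters}\label{sec:overproof}

We run the algorithm for $M+1$ rounds; the last round is used only in the analysis. Let $V_P$ be the cost of the cluster $P$ just after its $m$-th hit, with $V_P=0$ if there are fewer than $m$ hits. Put $\Lambda=(2+\sqrt\kappa)^2$.

\begin{lemma}\label{lem:mhit}
We have $\bE V_P\le(1+\Lambda^{1+1/m})\,\phi_P$.
\end{lemma}

\begin{proof}
We use the units of Appendix~\ref{sec:cluster}, and put $\lambda=(1+\sqrt\kappa)^2\le\Lambda$. Lemma~\ref{lem:lip} gives $\sqrt{q_i}\le\sqrt{a_i}+\sqrt\kappa D$. Since $r_i^2\le a_i$, it follows that $q_i\min\{r_i,D\}^2\le\lambda a_iD^2$. Let $D'$ be the value of $D$ after the next draw. Then
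\begin{equation}\label{eq:shrink}
\bE\big[(D')^2\mid\text{the draw hits }P\big]\le D^2\min\{1,\lambda/v\}.
\end{equation}
Also $D\le r_i+\sqrt{q_i}$ for every $i\in P$, so $D\le1+\sqrt v$. The right side of \eqref{eq:shrink} is thus at most $(1+\sqrt\lambda)^2=\Lambda$. If the hit is the initial uniform draw, the conditional mean of $(D')^2$ is $\av_i r_i^2\le1\le\Lambda$.

Let $D_l$ be the value of $D$ just after the $l$-th hit of $P$, and let $v^{(l)}$ be the cost of $P$ just before that hit. Define a process $\Pi$ that starts at $\Lambda$ and changes only at the first $m$ hits of $P$. At the $l$-th hit it becomes
\[
\Pi=D_l^2\prod_{j=2}^l\frac{v^{(j)}}{\Lambda}.
\]
This is a nonnegative supermartingale. For the first hit, use the bound $\Lambda$ just proved. For later hits, use \eqref{eq:shrink} and the fact that $D$ never increases.

If the $m$-th hit occurs, then $V_P\le v^{(j)}$ for all $2\le j\le m$, and $V_P-1\le\kappa D_m^2\le\Lambda D_m^2$ by \eqref{eq:basic}. In all cases, therefore, $(V_P-1)_+^m\le\Lambda^m\Pi$ at the end of the run. Hence $\bE(V_P-1)_+^m\le\Lambda^{m+1}$, and Jensen's inequality finishes the proof.
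\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Let $T_t$ be the total cost after $t$ rounds. Call a draw \emph{surplus} if it hits a cluster that already has at least $m$ hits. If $T_M>0$, then all $M+1$ draws take place, and at least $M+1-mk$ of them are surplus. Since $T_t$ is nonincreasing,
\[
(M+1-mk)\,T_M\le\sum_{t=1}^MT_t\,\mathbf1\{\text{draw $t+1$ is surplus}\}.
\]
Given the first $t$ draws, the mean of the $t$-th term is the current cost of the clusters with at least $m$ hits. This cost is at most $\sum_PV_P$. Hence $(M+1-mk)\,\bE T_M\le M\sum_P\bE V_P$, and Lemma~\ref{lem:mhit} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlower}]
Let $n=\lfloor\kappa^{1/m}\rfloor$ and $J=\lceil4(m+1)^2/\delta\rceil$, and let $S$ be large. We use coordinates $x_0,\dots,x_{m+1}$. For each \emph{block} $t\in[k]$ and \emph{level} $l\in[m+1]$, take $J^{m+1-l}n^{l-1}$ copies of the function $\sum_j\lambda_{lj}(x_j-y_j)^2$, where
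\[
\vy=tS\ve_0+n^{(1-l)/2}\ve_l,\qquad
\lambda_{lj}=\begin{cases}n^{m+1+j-l},&j<l,\\ 1,&j\ge l.\end{cases}
\]
All $\lambda_{lj}$ lie in $[1,\kappa]$, so the assumptions hold with $\mu=2$ and $L=2\kappa$. The functions of block $t$ and level $l$ have total value
\[
J^{m+1-l}\cdot
\begin{cases}
1&\text{at }tS\ve_0,\\
n^{m+1}+1&\text{at the minimizer of a level $j<l$ of block $t$},\\
n^m(t-t')^2S^2+\calO(1)&\text{at a minimizer of a block }t'\ne t,
\end{cases}
\]
where the $\calO(1)$ term does not depend on $S$. By the first line, the optimal cost is at most $2kJ^m$. It is positive because there are more than $k$ distinct minimizers.

Call a block \emph{orderly} if its draws so far have been the levels $1,2,\dots,j$ in this order, for some $j\ge0$. Suppose that a draw other than the first falls in such a block. If $j\ge1$ and $S$ is large, the draw picks a level $l>j$ with probability proportional to $J^{-l}$. If $j=0$, the same holds in the limit $S\to\infty$. Under these weights, a level other than $j+1$ has probability strictly less than $1/J$. Thus, for large $S$, the expected number of blocks that are not orderly at the end is at most $1+M/J$.

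At most $M/(m+1)$ orderly blocks have had level $m+1$ drawn. Every other orderly block costs at least $n^{m+1}$. The expected number of these expensive blocks is at least
\[
k-\frac{M}{m+1}-1-\frac MJ\ \ge\ \frac{\delta k}{m+1}-\frac{\delta k}{4(m+1)}-\frac{\delta k}{4(m+1)}=\frac{\delta k}{2(m+1)}.
\]
Since $n\ge\kappa^{1/m}/2$, we conclude that
\[
R(k,M,\kappa)\ge\frac{\delta\,n^{m+1}}{4(m+1)J^m}\ge\frac{\delta}{2^{m+3}(m+1)J^m}\,\kappa^{1+1/m}.\qedhere
\]
\end{proof}

\end{document}
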